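\documentclass[12pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathcal P}
\newcommand{\BB}{\mathcal B}
\newcommand{\MM}{\mathcal M}
\newcommand{\EE}{\mathcal E}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\eps}{\epsilon}
\newcommand{\dhi}{\overline\delta}
\newcommand{\dlo}{\underline\delta}

\title{Fitting a smooth map through convex sets\\ in any ambient dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

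\begin{document}
\maketitle

\begin{abstract}
Let $E\subset\R^d$ be a finite set. Suppose that each $x\in E$ carries a closed convex subset $K(x)$ of a Banach space $Y$, modelling an imprecise measurement. We seek a map $F:\R^d\to Y$ of small $C^m$ norm with $F(x)\in K(x)$ for all $x\in E$. Assume that any $k^\#$ of these constraints can be met by a map of norm at most $1$. We prove that all of them can be met by a map of norm at most $C^\#$, with two bounds on the constants. If $Y$ has dimension $n$, then $C^\#\le C(m)\,n^3d^{5m}$. Thus the finiteness principle for smooth selection of Fefferman, Israel and Luli holds with a constant that is polynomial in both dimensions. If instead each $K(x)$ has dimension at most $s$, then $C^\#\le C(m,d)(s+1)^3$, and neither $k^\#$ nor $C^\#$ depends on $Y$, which may be infinite dimensional. For Euclidean domains, this extends the Lipschitz selection theorem of Fefferman and Shvartsman to every order of smoothness. As an application, we deform a manifold so that it passes through sparse, partially observed data, with a loss of reach that is independent of the ambient dimension.
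\end{abstract}

\tableofcontents

\section{Introduction}

A measurement seldom determines a point. Rounding confines the true value to a box, a saturated detector confines it to a half line, and the loss of $s$ coordinates confines it to an $s$ dimensional affine subspace. In each case one learns that the value lies in a convex set. This paper addresses the following question. Given many such sets, attached to scattered points of $\R^d$, how smooth can a map passing through all of them be, and can this be read off from a bounded number of the sets at a time?

Our starting point is the work of Fefferman, Ivanov, Lassas and Narayanan \cite{FILN} on fitting a $d$ dimensional manifold to noisy samples in $\R^n$. Two features distinguish their theorem. The loss of smoothness is polynomial in $d$, where the usual patching arguments give an exponential. Moreover, the loss does not depend on $n$, which in imaging is the number of pixels. Their samples are dense, so local averaging finds a position and a tangent plane near every point, and it remains to patch these together.

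For sparse, set valued data the derivatives, and even the values, are left undetermined. They have to be chosen, consistently at all locations and all scales. This is the \emph{smooth selection problem}. We show that each of the two features of \cite{FILN} persists in this setting, for every order of smoothness.

\subsection{A note on constants}

An integer $m\ge1$ is fixed throughout. The letters $c,C,C_0,C_1,\dots$ stand for positive constants that depend only on $m$, and $C(d)$ stands for a constant that depends only on $m$ and $d$. Constants without a subscript may change from line to line.

\subsection{Model}

Let $Y$ be a real Banach space. For $F:\R^d\to Y$, we regard $\nabla^aF(z)$ as an $a$-linear map on Euclidean space and give it the operator norm. Put
$$\|F\|=\max\Big(\max_{0\le a<m}\sup_z\|\nabla^aF(z)\|,\ \operatorname{Lip}(\nabla^{m-1}F)\Big).$$
The maps with $\|F\|<\infty$ form the space $C^{m-1,1}(\R^d,Y)$. If $F$ is of class $C^m$, then $\|F\|$ is its $C^m$ norm.

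The data consist of a set $E\subset\R^d$ and, for each $x\in E$, a nonempty closed convex set $K(x)\subset Y$ and a tolerance $\sigma(x)\ge0$. The case $\sigma=0$ is exact selection. Nothing is assumed about the geometry of $E$, or about the way $K(x)$ varies with $x$. The dimension of a convex set is that of its affine hull.

\begin{theorem}\label{thm:main}
Let $E$ be finite. Suppose that for every $S\subset E$ with $|S|\le k^\#$ there is $F^S\in C^{m-1,1}(\R^d,Y)$ such that
$$\|F^S\|\le1\quad\text{and}\quad \dist(F^S(x),K(x))\le\sigma(x)\ \text{ for all }x\in S.$$
Then there is $F\in C^m(\R^d,Y)$ such that
$$\|F\|\le C^\#\quad\text{and}\quad \dist(F(x),K(x))\le A^\#\sigma(x)\ \text{ for all }x\in E,$$
in each of the following two cases.
\begin{enumerate}
\item[(a)] The space $Y$ has finite dimension $n$. Here $A^\#=1$ and, with $D=n\binom{d+m-1}{d}$,
$$C^\#=Cd^{2m}D^{5/2}\log(2D),\qquad k^\#=\exp\big(CD\log^2(2D)\big).$$
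In particular $C^\#\le Cn^3d^{5m}$.
\item[(b)] The space $Y$ is arbitrary, and every $K(x)$ has dimension at most $s$. Here $A^\#=C(d)$ and
$$C^\#=C(d)(s+1)^3,\qquad k^\#=\exp\big(C(d)(s+1)\log^2(s+2)\big).$$
\end{enumerate}
If $Y$ is reflexive, the same statements hold for infinite $E$, with $F\in C^{m-1,1}(\R^d,Y)$.
\end{theorem}

\begin{remark}
A bound on the dimension of the sets is needed in (b). Attach the $s+2$ facets of an $(s+1)$ dimensional simplex in the unit ball to $s+2$ nearly coincident points. Any $s+1$ of the constraints are met by a constant map, but a map that meets all of them has a very large derivative. Hence $k^\#\ge s+2$.

In (a), already for $m=2$ and $n=1$, where $D=d+1$, one needs $k^\#\ge3\cdot2^{d-1}$ \cite{Shv,BS}. So our bound on $\log k^\#$ cannot in general be improved by more than the factor $\log^2(2D)$.
\end{remark}

Since $E$ may be all of $\R^d$, the theorem covers constraints on the range of a map, such as nonnegativity or positive semidefiniteness.

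\begin{corollary}\label{cor:range}
Let $\Omega\subset\R^n$ be closed and convex, let $E\subset\R^d$ be arbitrary, and let $f:E\to\Omega$. Let $k^\#$ be as in Theorem~\ref{thm:main}(a). Suppose that the restriction of $f$ to any set of at most $k^\#$ points extends to a map $\R^d\to\Omega$ of $C^{m-1,1}$ norm at most $1$. Then $f$ extends to a map $\R^d\to\Omega$ of norm at most $Cn^3d^{5m}$.
\end{corollary}

The next corollary returns to manifolds. One should think of $\MM$ as a preliminary fit, such as the output of \cite{FILN}, which is to be corrected by further measurements that are accurate but sparse and incomplete.

\begin{corollary}\label{cor:manifold}
Let $\MM\subset\R^n$ be a compact $d$ dimensional $C^2$ submanifold without boundary, of reach at least $\tau$. Let $E\subset\MM$ be finite. For $x\in E$, let $K(x)\subset\R^n$ be closed and convex of dimension at most $s$, and let $\sigma(x)\geq 0$. Let $k^\#$ be as in Theorem~\ref{thm:main}(b) with $m=2$, let $A=C(d)(s+1)^3$, and let $0<r\le\tau/(100A)$.

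Suppose that for each $S\subset E$ with $|S|\le k^\#$ there is a $C^2$ map $G^S:\R^n\to\R^n$ with
$$\|\nabla^aG^S\|\le r^{2-a}/\tau\quad(a=0,1,2),\qquad \dist(x+G^S(x),K(x))\le\sigma(x)\quad(x\in S).$$
Then there is a $C^2$ submanifold $\MM_o$, diffeomorphic to $\MM$ and within Hausdorff distance $Ar^2/\tau$ of it, which has reach at least $\tau/(10A)$ and passes within $C(d)\sigma(x)$ of $K(x)$ for every $x\in E$.
\end{corollary}

The constants here are independent of $n$, of the volume of $\MM$, and of the number and spacing of the data points.

\subsection{A survey of related work}

When $Y=\R$ and each $K(x)$ is a point, our question is the extension problem of Whitney \cite{W}. Statements of the form of Theorem~\ref{thm:main} are called finiteness principles. They originate with Brudnyi and Shvartsman, who settled the case $m=2$ \cite{Shv,BS}. Fefferman proved the finiteness principle for all $m$ \cite{F1} and constructed sparse linear extension operators \cite{F2}. Fefferman and Klartag \cite{FK} turned these results into algorithms.

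Fefferman's argument gives constants that are doubly exponential in $D$. Carruth, Frei-Pearson, Israel and Klartag \cite{CFIK} found a coordinate free proof, from which Carruth, Frei-Pearson and Israel \cite{CFI} obtained a constant exponential in a power of $D$. When a full Taylor polynomial is prescribed at each point, so that nothing has to be chosen, Chang \cite{Chang} obtained a polynomial bound.

For general convex sets there are two principal theorems. Fefferman, Israel and Luli \cite{FIL} proved the finiteness principle for all $m$ when $Y=\R^n$, with unspecified constants depending on $m$, $d$ and $n$. They treated nonnegative interpolation in \cite{FIL2}, and Jiang, Luli and O'Neill \cite{JLO} lowered their value of $k^\#$. Fefferman and Shvartsman \cite{FS} proved the finiteness principle for Lipschitz selections of $s$ dimensional compact convex sets in any Banach space. Their theorem allows any metric space as the domain and has the sharp number $k^\#=2^{s+1}$, but it concerns only $m=1$.

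\medskip\noindent{\bf Comparison with the results of \cite{FIL} and \cite{FS}.}
Our concern is the case where $m\ge2$ and the convex sets are not points. To our knowledge, no polynomial bound on $C^\#$ was known in this case, even for nonnegative interpolation. Nor was any finiteness principle known with constants independent of the target.

The outline of our proof is inherited. The use of Helly's theorem, the stopping time decomposition, and the convexity property (G2) below come from \cite{F1,FIL}. The idea of constraining polynomials to a transverse subspace that is invariant under translations and dilations comes from \cite{CFIK,CFI}. So does the idea of counting the scales at which a convex body changes shape. Our bump function is that of \cite{FILN}.

The arguments of \cite{FIL,CFI} lose a factor at each level of a recursion. We avoid this by two devices. First, the recursion carries a probability measure on polynomials in place of a single polynomial. The measure records how much room there is around its mean, and only a small fraction of that room is spent at each level. Second, we use subspaces that are only approximately translation invariant, and always take the best one available. This keeps both the transversality constant and the depth of the recursion nearly linear in $D$. A third device gives (b): a sparse linear operator confines the Taylor polynomials to subspaces of bounded dimension, which vary from point to point.

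\subsection{Overview of sections of this paper}

\begin{enumerate}
\item Section~\ref{sec:prelim} collects facts about polynomials, subspaces and zonotopes.
\item Section~\ref{sec:reduce} reduces both parts of Theorem~\ref{thm:main} to Proposition~\ref{prop:core}. This step plays the part that principal component analysis plays in \cite{FILN}.
\item Section~\ref{sec:gamma} introduces convex sets of polynomials that are consistent with the data.
\item Section~\ref{sec:weights} constructs partitions of unity with polynomial bounds.
\item Section~\ref{sec:tree} builds a tree of balls, each carrying a measure on polynomials.
\item Section~\ref{sec:depth}, the main part of the proof, bounds the depth of the tree by $CD\log(2D)$.
\item Section~\ref{sec:output} patches the polynomials together and proves the corollaries.
\end{enumerate}

\section{Geometric preliminaries}\label{sec:prelim}

In this section $Y$ is finite dimensional. Let $\PP=\PP(Y)$ be the space of $Y$-valued polynomials on $\R^d$ of degree less than $m$. Let $J_xF\in\PP$ be the Taylor polynomial, or jet, of $F$ at $x$. Define
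$$|P|_{x,r}=\max_{0\le a<m}r^{a-m}\|\nabla^aP(x)\|,$$
and let $\BB(x,r)\subset\PP$ be the closed unit ball of this norm. Closed balls in $\R^d$ are written $U(x,r)$. For $r'\le r$ and $|x-y|\le10r$ we have
\begin{equation}\label{eq:norms}
\frac r{r'}\,|P|_{x,r}\le|P|_{x,r'}\le\Big(\frac r{r'}\Big)^m|P|_{x,r},\qquad |P|_{y,r}\le C|P|_{x,r}.
\end{equation}
We use these inequalities without further comment. If $\BB$ is bounded and $A$ is closed and convex, summing a geometric series shows that
\begin{equation}\label{eq:absorb}
\BB\subset A+\tfrac12\BB\quad\Longrightarrow\quad\BB\subset2A.
\end{equation}

\begin{definition}
Fix a norm on $\PP$. Two subspaces are \emph{$\beta$-close} if every unit vector of either one lies within distance $\beta$ of the other. A subspace $V$ is \emph{$A$-transverse} to a subspace $I$ if $|P|\le A\dist(P,I)$ for all $P\in V$.
\end{definition}

\begin{lemma}\label{lem:perturb}
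Let $V$ be $A$-transverse to $I$, where $A\ge1$. If $V'$ and $I'$ are $\frac1{10A}$-close to $V$ and $I$ respectively, then $V'$ is $4A$-transverse to $I'$.
\end{lemma}

\begin{proof}
Otherwise there are $P'\in V'$ and $Q'\in I'$ with $|P'|=1$ and $|P'-Q'|<\frac1{4A}$. Then $|Q'|\le2$. The nearest points $P\in V$ and $Q\in I$ satisfy $\frac9{10}\le|P|\le A|P-Q|\le\frac14+\frac3{10}$, a contradiction.
\end{proof}

\begin{definition}
A subspace $V\subset\PP$ is \emph{graded at $x$} if it is spanned by polynomials that are homogeneous in $z-x$. Its \emph{defect} is
$$\sup\{\dist(\partial_vP,V):\ P\in V,\ |P|_{x,1}\le1,\ |v|\le1\},$$
the distance being taken in $|\cdot|_{x,1}$. Its \emph{translate to $y$} is $\{P(\cdot+x-y):P\in V\}$, which is graded at $y$ and has the same defect.
\end{definition}

\begin{lemma}\label{lem:translate}
Let $V$ be graded at $x$ with defect $\beta$, and let $V'$ be its translate to $y$. If $|x-y|\le2\delta$ and $r\le\delta$, then $V$ and $V'$ are $C\beta(\delta/r)^m$-close in each of the norms $|\cdot|_{x,r}$ and $|\cdot|_{y,r}$.
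\end{lemma}

\begin{proof}
Dilations about $x$ preserve $V$, so we may take $\delta=1$. For $|v|\le1$ the operator $\partial_v$ has norm at most $1$ in $|\cdot|_{x,1}$. In particular $\beta\le1$, and induction on $a$ gives $\dist(\partial_v^aP,V)\le(2^a-1)\beta|P|_{x,1}$ for $P\in V$. By Taylor's formula, $P(\cdot+x-y)$ lies within $C\beta|P|_{x,1}$ of $V$. Exchanging $x$ and $y$, we obtain the lemma for $r=1$. The general case follows from \eqref{eq:norms}.
\end{proof}

All measures on $\PP$ below are finitely supported probability measures. For such a measure $\mu$, let $\bar\mu$ be its mean and put
$$Z(\mu)=\Big\{\int g(P)\,P\,d\mu(P):\ |g|\le1,\ \int g\,d\mu=0\Big\}.$$
This compact, convex, symmetric set is a variant of the zonoid regions of \cite{KM}. We call it the zonotope of $\mu$.

\begin{lemma}\label{lem:zono}
Let $\BB\subset\PP$ be convex and symmetric, and let $t>0$ and $0<\eps<1$.
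\begin{enumerate}
\item[(Z1)] The set $\bar\mu+Z(\mu)$ lies in the convex hull of the support of $\mu$.
\item[(Z2)] If $t\mu\le\mu'$, then $tZ(\mu)\subset Z(\mu')$.
\item[(Z3)] If $\mu'$ is obtained by moving each atom of $\mu$ by an element of $\BB$, then $\bar\mu'-\bar\mu\in\BB$, $Z(\mu)\subset Z(\mu')+\BB$ and $Z(\mu')\subset Z(\mu)+\BB$.
\item[(Z4)] If $\omega$ is supported in $\bar\mu+\BB$, then $Z((1-\eps)\mu+\eps\omega)\subset Z(\mu)+\eps\BB$.
\item[(Z5)] Every nonempty compact convex set $A$ of dimension at most $D$ carries a measure $\omega$ with $A-A\subset2(D+1)Z(\omega)$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (Z1), note that $(1+g)\mu$ is a probability measure. For (Z2), use the density $tg\,d\mu/d\mu'$. For (Z3), push $g\mu$ forward in one direction and pull $g$ back in the other.

For (Z4), let $|g|\le1$ have mean zero for the mixture, and put $\gamma=\int g\,d\mu$. Then $(1-\eps)|\gamma|\le\eps$, so $(1-\eps)|g-\gamma|\le1$. The integral of $gP$ against the mixture equals
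$$\int(1-\eps)(g-\gamma)P\,d\mu+\eps\int g\,(P-\bar\mu)\,d\omega\ \in\ Z(\mu)+\eps\BB.$$

For (Z5), let $\omega$ be uniform on the vertices of a simplex of largest volume in $A$, the volume being taken in the affine hull of $A$. By maximality, the barycentric coordinates of each point of $A$ lie in $[-1,1]$. So a difference of two points of $A$ is a combination of the vertices whose coefficients lie in $[-2,2]$ and sum to zero.
\end{proof}

\section{Confining the jets to subspaces of bounded dimension}\label{sec:reduce}

Suppose that, in addition to the data, a subspace $Y_z\subset Y$ is given for every $z\in\R^d$. No regularity in $z$ is assumed. We say that $F$ \emph{fits at $z$} if $J_zF\in\PP(Y_z)$ and, in case $z\in E$, also $F(z)\in K(z)$.

\begin{proposition}\label{prop:core}
Let $Y$ be a finite dimensional normed space, let $E$ be finite, and let the $K(x)$ be closed and convex. Suppose that $\dim Y_z\le q$ for all $z$, where $q\ge1$, and put $D=q\binom{d+m-1}{d}$. There is a number $k_0\le\exp(CD\log^2(2D))$, depending only on $m$ and $D$, with the following property.

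If for every $S\subset\R^d$ with $|S|\le k_0$ some map of norm at most $1$ fits at all points of $S$, then there is $F\in C^m(\R^d,Y)$ with $F(x)\in K(x)$ for all $x\in E$ and
$$\|F\|\le Cd^{2m}D^{5/2}\log(2D).$$
\end{proposition}

The dimension of $Y$ does not enter the bounds. The proof occupies Sections~\ref{sec:gamma}--\ref{sec:output}. For part (b) of Theorem~\ref{thm:main} we also need Fefferman's theorem on linear operators of bounded depth.

\begin{theorem}[Fefferman \cite{F2}]\label{thm:depth}
Let $E\subset\R^d$ be finite and let $\sigma:E\to[0,\infty)$. There are functions $t_y\in C^m(\R^d,\R)$, $y\in E$, at most $C(d)$ of which are nonzero at any one point, such that the operator $Tf=\sum_yf(y)t_y$ has the following property. If $f:E\to\R$, and some $G\in C^m(\R^d,\R)$ satisfies $\|G\|\le1$ and $|G-f|\le\sigma$ on $E$, then $\|Tf\|\le C(d)$ and $|Tf-f|\le C(d)\sigma$ on $E$.
\end{theorem}

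Here $G$ may equally be taken in $C^{m-1,1}$. Indeed, mollifying $G$ and then restoring its finitely many values on $E$ yields a $C^m$ function of norm at most $2$. The formula for $T$ also makes sense for $Y$-valued $f$, and $T$ commutes with linear functionals on $Y$. By the Hahn--Banach theorem, Theorem~\ref{thm:depth} therefore holds for $Y$-valued $f$ and $G$, with constants independent of $Y$.

\begin{proof}[Proof of Theorem~\ref{thm:main}, given Proposition~\ref{prop:core}]
For (a), take $Y_z=Y$ and replace $K(x)$ by its closed $\sigma(x)$-neighborhood.

For (b), let $E_z$ consist of those $y\in E$ with $J_zt_y\ne0$, together with $z$ itself if $z\in E$. We claim that $|E_z|\le C(d)$. Choose a direction $v$ in which the lowest homogeneous part of each nonzero $J_zt_y$ does not vanish. For small $h>0$ all the corresponding $t_y$ are nonzero at $z+hv$, which proves the claim. Let $Y_z$ be the linear span of the sets $K(y)$, $y\in E_z$. Then $\dim Y_z\le q:=C(d)(s+1)$.

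Let $S'\subset\R^d$ have at most $k_0$ points. The set $S=\bigcup_{z\in S'}E_z$ has at most $C(d)k_0\le k^\#$ points. For $y\in S$, let $f^S(y)$ be a point of $K(y)$ nearest to $F^S(y)$. For $y\in E\setminus S$, let $f^S(y)=F^S(y)$. Then $|F^S-f^S|\le\sigma$ on $E$. So, for a suitable $A^\#=C(d)$,
$$\|Tf^S\|\le A^\#,\qquad \dist(Tf^S(x),K(x))\le A^\#\sigma(x)\quad(x\in S'\cap E).$$
Moreover $J_zTf^S=\sum_{y\in E_z}f^S(y)J_zt_y$ belongs to $\PP(Y_z)$ for every $z\in S'$.

Replace $Y$ by the finite dimensional span of all the $K(y)$ and all the $f^S(y)$. Replace $K(x)$ by its closed $A^\#\sigma(x)$-neighborhood in this span. After dividing by $A^\#$, the hypothesis of Proposition~\ref{prop:core} holds, and its conclusion gives (b).

Finally, let $Y$ be reflexive and $E$ infinite. Solve the problem on each finite subset of $E$. Take pointwise weak limits of the solutions and their derivatives of order less than $m$, along an ultrafilter refining inclusion. Norms are weakly lower semicontinuous, so the bounds on the derivatives and on their Taylor remainders pass to the limit. The limit is therefore a $C^{m-1,1}$ map of norm at most $C^\#$. The constraints pass to the limit because closed convex sets are weakly closed.
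\end{proof}

\section{Jets that are consistent with the data}\label{sec:gamma}

From now on we work under the hypotheses of Proposition~\ref{prop:core}. Put $C_0=2\cdot10^m$ and
\begin{equation}\label{eq:param}
\begin{gathered}
R=C_1D,\qquad \lambda=C_2D^{3/2},\qquad N=\lceil C_3D\log(2D)\rceil,\\
L=N+1,\qquad \eps=\frac1{4N},\qquad \eta=\frac\eps{2C_0},\qquad \Lambda=\frac\lambda\eps.
\end{gathered}
\end{equation}
The constants $1\le C_1\le C_2\le C_3$ will be chosen in Section~\ref{sec:depth}, in this order. We take $k_0=(D+2)^{L+1}$.

For $0\le i\le L$, $x\in\R^d$ and finite $S\subset\R^d$, define
$$\Gamma_i(x,S)=\{J_xF:\ \|F\|\le1+i/L,\ F\text{ fits at all points of }S\cup\{x\}\},$$
$$\Gamma_i(x)=\bigcap_{|S|\le(D+2)^{L-i}}\Gamma_i(x,S).$$
These are convex subsets of $\PP(Y_x)$, a space of dimension at most $D$. They are compact by the Arzel\`a--Ascoli theorem, and they increase with $i$. For $v\in\R^d$ and $Q\in\PP$, let $M_{v,x}Q$ be the jet at $x$ of $z\mapsto\langle v,z-x\rangle Q(z)$.

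\begin{lemma}\label{lem:gamma}
The sets $\Gamma_0(x)$ are nonempty, and the following hold for $i<L$.
\begin{enumerate}
\item[(G1)] If $P\in\Gamma_i(x)$ and $|x-y|\le10r$, there is $P'\in\Gamma_{i+1}(y)$ with $|P-P'|_{x,r}\le C_0$ and $|P-P'|_{y,r}\le C_0$.
\item[(G2)] If $P\pm Q\in\Gamma_i(x)$, $|Q|_{x,r}\le1$, $r\le1$ and $|v|\le1$, then $P\pm\frac c{Lr}M_{v,x}Q\in\Gamma_{i+1}(x)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Since $(D+1)(D+2)^L+1\le k_0$, any $D+1$ of the sets defining $\Gamma_0(x)$ intersect. Helly's theorem shows that $\Gamma_0(x)$ is nonempty.

For (G1), let $S_0,\dots,S_D$ each have at most $(D+2)^{L-i-1}$ points. Their union with $\{y\}$ has at most $(D+2)^{L-i}$ points. So some $F$ with $J_xF=P$ and $\|F\|\le1+i/L\le2$ fits on this union. Its jet $J_yF$ lies in every $\Gamma_{i+1}(y,S_a)$, and satisfies the two required inequalities by Taylor's theorem. Now apply Helly's theorem in $\PP(Y_y)$ to the parts of the sets $\Gamma_{i+1}(y,S)$ on which these inequalities hold.

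For (G2), fix $S$ with $|S|\le(D+2)^{L-i-1}$, and let $F^\pm$ witness $P\pm Q\in\Gamma_i(x,S)$. The map $G=(F^+-F^-)/2$ has $J_xG=Q$. Hence $\|\nabla^aG\|\le Cr^{m-a}$ on $U(x,r)$ for $a\le m$, almost everywhere when $a=m$. Let $\chi:\R^d\to[0,1]$ be a fixed smooth function of $|z|^2$, equal to $1$ near $0$ and supported in $U(0,1)$. Put
$$\phi(z)=\chi\Big(\frac{z-x}r\Big)\frac{\langle v,z-x\rangle}r.$$
Then $|\phi|\le1$ and $\|\nabla^a\phi\|\le Cr^{-a}$, so $\|\phi G\|\le C$. For small $c$, the maps
$$\tfrac12(F^++F^-)\pm\tfrac cL\,\phi G$$
have norm at most $1+(i+1)/L$. Their values are convex combinations of the values of $F^+$ and $F^-$. Their jets at any $z\in S\cup\{x\}$ lie in $\PP(Y_z)$, by the Leibniz rule. So they fit on $S\cup\{x\}$, and their jets at $x$ are the stated polynomials.
\end{proof}

\section{Computing weights used to define the output map}\label{sec:weights}

We need a version of the weights of \cite[Section 6]{FILN} in which the radius varies from place to place.

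\begin{lemma}\label{lem:weights}
Let $U\subset\R^d$ be a closed ball and let $\rho:\R^d\to(0,\infty)$ be $1$-Lipschitz. There are finitely many points $\xi_j\in U$ and $C^m$ functions $\alpha_j\ge0$ on $\R^d$, with $\sum_j\alpha_j=1$, such that the following hold for every $z\in U$.
\begin{enumerate}
\item The function $\alpha_j$ vanishes near $z$ unless $|z-\xi_j|\le\rho(z)/3$.
\item We have $\sum_j\|\nabla^b\alpha_j(z)\|\le C(d^2/\rho(z))^b$ for $b\le m$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\theta_t(z)=(1-|z|^2)_+^t$ and $I_t=\int\theta_t=\pi^{d/2}\Gamma(t+1)/\Gamma(t+1+d/2)$. Then $I_{t-1}/I_t=1+d/(2t)$. Fix $t=d+m+1$. For $b\le m$ we have $I_{t-b}\le CI_t$ and $\|\nabla^b\theta_t\|\le Cd^b\theta_{t-b}$. Put $h=\rho/(10d)$ and
$$\psi(z,u)=\frac1{I_t\,h(u)^d}\,\theta_t\Big(\frac{z-u}{h(u)}\Big).$$

Fix $z$, and let $h_\pm=h(z)/(1\mp\frac1{10d})$, so that $(h_+/h_-)^d\le2$. If $|z-u|\le h(u)$, or if $|z-u|\le h_-$, the Lipschitz bound gives $h_-\le h(u)\le h_+$. The functions $\theta_t$ are radially decreasing. Comparing with the radii $h_-$ and $h_+$ respectively, we obtain
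\begin{equation}\label{eq:psi}
\int\psi(z,u)\,du\ge\frac12,\qquad \int\|\nabla_z^b\psi(z,u)\|\,du\le C\Big(\frac{d^2}{\rho(z)}\Big)^b.
\end{equation}

Let $\{\xi_j\}\subset U$ be a finite $\frac1{10}\min_U\rho$-net of $U$, and let $\Omega_j\subset\R^d$ be its Voronoi cells. Define
$$\alpha_j(z)=\int_{\Omega_j}\psi(z,u)\,du\Big/\int_{\R^d}\psi(z,u)\,du.$$
The second assertion follows from \eqref{eq:psi} and the quotient rule. If $z\in U$, $u\in\Omega_j$ and $\psi(z,u)\ne0$, then $|z-u|\le\rho(z)/9$, and so $|z-\xi_j|\le(\frac29+\frac1{10})\rho(z)$. Since $\frac29+\frac1{10}<\frac13$, there is room to replace $\psi(z,u)$ by $\psi(z',u)$ for $z'$ near $z$. This gives the first assertion.
\end{proof}

We call $j$ \emph{active at $z$} if $|z-\xi_j|\le\rho(z)/3$. In that case $\frac23\rho(z)\le\rho(\xi_j)\le\frac43\rho(z)$, and $z\in U(\xi_j,\rho(\xi_j))$.

\section{Obtaining a tree of local fits}\label{sec:tree}

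Fix $\delta_{\min}\in(0,\frac12)$ such that distinct points of $E$ are more than $4\delta_{\min}$ apart. A \emph{node of generation $i$} consists of a center $\xi\in\R^d$, a radius $\delta\le1$, and a measure $\mu^-$ supported in $\Gamma_i(\xi)$. A \emph{root} is a node of generation $0$ and radius $1$ whose measure is a point mass. By Lemma~\ref{lem:gamma} there is a root with any given center.

We now process a node. Write $\BB=\BB(\xi,\delta)$, and let $P^-$ and $Z^-$ be the mean and the zonotope of $\mu^-$.

\medskip\noindent{\bf Step 1: spreading the measure.}
Apply (Z5) to $\Gamma_i(\xi)\cap(P^-+\Lambda\BB)$ to obtain $\omega$. Put $\mu=(1-\eps)\mu^-+\eps\omega$, and let $P$ and $Z$ be the mean and the zonotope of $\mu$. Since $\eps\Lambda=\lambda$, Lemma~\ref{lem:zono} gives
\begin{gather}
P-P^-\in\lambda\BB,\qquad (1-\eps)Z^-\subset Z\subset Z^-+\lambda\BB,\label{eq:spread1}\\
(\Gamma_i(\xi)-P^-)\cap\Lambda\BB\subset\frac{2(D+1)}\eps\,Z.\label{eq:spread2}
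\end{gather}
If $\delta\le2\delta_{\min}$ or $i=N$, the node has no children. Otherwise we continue.

\medskip\noindent{\bf Step 2: choosing a subspace.}
Call a subspace $V\subset\PP$ \emph{admissible} if it is graded at $\xi$ and
\begin{equation}\label{eq:adm}
\BB\subset\eta Z+(V\cap R\BB)+\tfrac14\BB.
\end{equation}
The whole space $\PP$ is admissible. Among the admissible subspaces of largest codimension, choose $V$ with the least defect. The minimum is attained, because the admissible subspaces of a given codimension form a compact set on which the defect is continuous.

\medskip\noindent{\bf Step 3: choosing the children.}
Call a pair $(y,r)\in\R^d\times(0,\delta/2]$ \emph{safe} if the set
\begin{equation}\label{eq:slice}
\big(P+(V\cap2C_0R\BB)\big)\cap\big(\Gamma_{i+2}(y)+C_0\BB(y,r)\big)
\end{equation}
is empty or has diameter at most $\lambda$ in the norm $|\cdot|_{y,r}$. Let $\varrho(y)$ be the least $r\in[\delta_{\min},\delta/2]$ such that $(y,r')$ is safe whenever $r<r'\le\delta/2$. Put
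\begin{equation}\label{eq:rho}
\rho(z)=\inf_y\Big(\varrho(y)+\frac{|y-z|}4\Big).
\end{equation}
Then $\rho$ is $\frac14$-Lipschitz and $\delta_{\min}\le\rho\le\delta/2$. Apply Lemma~\ref{lem:weights} to $\rho$ and $U(\xi,\delta)$. The children have centers $\xi_j$ and radii $\delta_j=\rho(\xi_j)$.

\medskip\noindent{\bf Step 4: passing the measure to a child.}
Use (G1) to move each atom of $\mu$ into $\Gamma_{i+1}(\xi_j)$ by an element of $C_0\BB$. Call the resulting measure $\tilde\mu$, with mean $\tilde P$ and zonotope $\tilde Z$. By (Z3), $Z\subset\tilde Z+C_0\BB$. Since $\eta C_0\le\frac14$, it follows from \eqref{eq:adm} and \eqref{eq:absorb} that
$$\BB\subset2\eta\tilde Z+(V\cap2R\BB).$$
Also $P-\tilde P\in C_0\BB$. Hence there is a function $g$, with $|g|\le1$ and $\int g\,d\tilde\mu=0$, such that
$$P-\tilde P-\eps\int g(Q)\,Q\,d\tilde\mu(Q)\in V\cap2C_0R\BB.$$
The child receives the measure $\mu_j^-=(1+\eps g)\tilde\mu$. By construction, (Z2) and (Z3), its mean and zonotope satisfy
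\begin{gather}
P_j^--P\in V\cap2C_0R\BB,\label{eq:child1}\\
Z\subset(1-\eps)^{-1}Z_j^-+C_0\BB,\qquad Z_j^-\subset(1+\eps)(Z+C_0\BB).\label{eq:child2}
\end{gather}

The children are treated independently of one another. Nevertheless, neighboring children agree at their own scale.

\begin{lemma}\label{lem:neighbors}
If $j$ and $j'$ are active at $z\in U(\xi,\delta)$, then $|P_j^--P_{j'}^-|_{z,\rho(z)}\le C\lambda$.
\end{lemma}

\begin{proof}
If $\rho(z)\ge\delta/4$, this follows from \eqref{eq:child1} and $R\le\lambda$. Otherwise put $r=2\rho(z)<\delta/2$. By \eqref{eq:rho} there is $y$ with $\varrho(y)<r$ and $|y-z|<4r$. The pair $(y,r)$ is safe, and $\xi_j,\xi_{j'}$ lie within $5r$ of $y$. By \eqref{eq:child1} and (G1), both $P_j^-$ and $P_{j'}^-$ belong to the set \eqref{eq:slice}. So $|P_j^--P_{j'}^-|_{y,r}\le\lambda$.
\end{proof}

\section{Bounding the depth of the tree}\label{sec:depth}

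\begin{proposition}\label{prop:depth}
For suitable $C_1,C_2,C_3$, the tree grown from any root has no node of generation $N$.
\end{proposition}

Suppose, to the contrary, that there is a branch with nodes of generations $0,\dots,N$. In this section the subscript $i$ refers to its node of generation $i$. Move the origin to $\xi_N$. Since $|\xi_{i+1}-\xi_i|\le\delta_i$ and $\delta_{i+1}\le\delta_i/2$, we have $|\xi_i|\le2\delta_i$. Taking $y=0$ in \eqref{eq:rho} gives $\delta_{i+1}\le\varrho_i(0)+\delta_{i+1}/2$, that is,
\begin{equation}\label{eq:drop}
\delta_{i+1}\le2\varrho_i(0).
\end{equation}
We write $|\cdot|_r$ and $\BB_r$ for $|\cdot|_{0,r}$ and $\BB(0,r)$, and $\dist_r$ for distance in this norm.

In this section, constants without a subscript do not depend on $C_1,C_2,C_3$. The notation $a\lesssim a'$ means $a\le\Lambda^Ca'$. Each of $D,R,\lambda,L,1/\eta$ is $\lesssim1$. Put
$$b=\lceil C_4\log\Lambda\rceil,\qquad\kappa_0=2^{-b}.$$
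At finitely many places below we need a quantity that is $\lesssim\kappa_0$ to be smaller than a fixed power of $1/\Lambda$. We choose $C_4$, depending only on $m$, so that this is always so.

The plan is to find a long range of scales on which the zonotopes look like one fixed subspace. On that range Step 2 must pick a subspace of very small defect, and this makes the radii fall too quickly.

\subsection{One zonotope describes the whole branch}

\begin{lemma}
For $0\le i\le j\le N$,
\begin{gather}
Z_i\subset2Z_N+C\BB_{\delta_i},\label{eq:up}\\
Z_N\subset2Z_i+C\lambda\BB_{\delta_i},\qquad Z_N\subset2Z_i^-+C\lambda\BB_{\delta_i},\label{eq:down}\\
|P_i-P_j^-|_{\delta_i}\le C\lambda.\label{eq:means}
\end{gather}
\end{lemma}

\begin{proof}
From \eqref{eq:spread1} and \eqref{eq:child2},
$$Z_i\subset(1-\eps)^{-2}Z_{i+1}+C\BB_{\delta_i},\qquad Z_{i+1}\subset(1+\eps)Z_i+C\lambda\BB_{\delta_i}.$$
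Iterate these inclusions. The factors $(1-\eps)^{-2N}$ and $(1+\eps)^N$ are at most $2$. The errors sum geometrically, because $\BB_{\delta_{i+a}}\subset2^{-a}\BB_{\delta_i}$. This gives \eqref{eq:up} and the first part of \eqref{eq:down}. The second part follows by \eqref{eq:spread1}. Summing the displacements in \eqref{eq:spread1} and \eqref{eq:child1} in the same way gives \eqref{eq:means}.
\end{proof}

\subsection{Choosing a window of scales}

Let $Y_0$ be the subspace attached to the origin, and let $X=\PP(Y_0)$. It contains $Z_N$ and every $\Gamma_i(0)$. By John's theorem, $Y_0$ has a Euclidean norm with $|y|\le|y|_2\le\sqrt q\,|y|$. Give $X$ the Fischer inner product
$$\langle P,Q\rangle=\sum_{|\alpha|<m}\frac1{\alpha!}\langle\partial^\alpha P(0),\partial^\alpha Q(0)\rangle.$$
A check on monomials shows that the adjoint of $\partial_v$ is $M_v:=M_{v,0}$.

Let $H$ be the self-adjoint operator that multiplies homogeneous polynomials of degree $a$ by $m-a$. Thus $(r^{-H}P)(z)=r^{-m}P(rz)$. Let $[P]_r$ be the Euclidean norm of $r^{-H}P$. Then
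\begin{equation}\label{eq:equiv}
c|P|_r\le[P]_r\le\sqrt D\,|P|_r,\qquad [P]_{r'}\ge\frac r{r'}[P]_r\quad(P\in X,\ r'\le r).
\end{equation}

By John's theorem again, there is a possibly degenerate ellipsoid $\EE$ with $\EE\subset Z_N\subset\sqrt D\,\EE$. Write it as the image of the Euclidean unit ball under an operator $\Phi$ on $X$, and put
$$\Phi_r=r^{-H}\Phi,\qquad A_r=\Phi_r\Phi_r^*.$$
Let $p(r)$ be the number of eigenvalues of $A_r$ that are at least $1$. Expansion into principal minors, in an orthonormal eigenbasis of $H$, gives
\begin{equation}\label{eq:det}
\det(1+A_r)=\sum_{w=0}^{mD}a_wr^{-2w},\qquad a_w\ge0,\quad a_0=1.
\end{equation}
Let $w(r)$ be the largest index at which the term $a_wr^{-2w}$ is maximal.

As $r$ decreases, neither $p(r)$ nor $w(r)$ decreases. So the pair $(p(r),w(r))$ takes at most $(m+1)D+1$ values. Once $C_2$ is fixed, we have $b\le C\log(2C_2DN)$. We can therefore choose $C_3$ so that
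$$N\ge((m+1)D+1)(4b+4m+11).$$
Then there are indices $i_0$ and $j$, with
\begin{equation}\label{eq:long}
j-i_0\ge4b+4m+10,
\end{equation}
such that the pair takes the same value $(p,w)$ at $\delta_{i_0}$ and at $\delta_j$. Fix these indices for the rest of the section, and put
$$\dhi=\delta_{i_0},\qquad\dlo=\delta_{j-3},\qquad\kappa(r)=\max\big(r/\dhi,\ \dlo/r\big),\qquad r_*=(\dhi\,\dlo)^{1/2},\qquad\kappa_*=\kappa(r_*).$$
The function $\kappa$ is smallest at $r_*$, and $\kappa_*\le\kappa_0$ by \eqref{eq:long}.

Let $I\subset X$ be the span of the $p$ longest axes of $\EE$ with respect to $[\cdot]_{\delta_j}$.

\begin{lemma}\label{lem:window}
We have
\begin{equation}\label{eq:I}
I\cap\frac1{2\sqrt D}\BB_{\dhi}\ \subset\ Z_N\ \subset\ I+C\sqrt D\,\BB_{\delta_j}.
\end{equation}
Moreover, there is a $p$ dimensional subspace $I^0\subset X$, graded at $0$, that is $C\sqrt D\,\kappa(r)$-close to $I$ in $|\cdot|_r$ whenever $\kappa(r)\le\kappa_0$.
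\end{lemma}

\begin{proof}
Let $\Pi$ be the projection onto $I$ that is orthogonal for $[\cdot]_{\delta_j}$. For $P\in\EE$ we have $\Pi P\in\EE$ and $[P-\Pi P]_{\delta_j}\le1$, and hence $[P-\Pi P]_{\dhi}\le\frac12$. Since $p(\dhi)=p$, the ellipsoid contains the $[\cdot]_{\dhi}$-unit ball of some $p$ dimensional subspace. On that subspace $[\Pi P]_{\dhi}\ge\frac12[P]_{\dhi}$, so $\Pi$ maps it onto $I$. Therefore
\begin{equation}\label{eq:ell}
\{P\in I:[P]_{\dhi}\le\tfrac12\}\ \subset\ \EE\ \subset\ I+\{P\in X:[P]_{\delta_j}\le1\}.
\end{equation}
Together with \eqref{eq:equiv}, this proves \eqref{eq:I}.

In the rest of the proof, norms are Euclidean and $\kappa(r)\le\kappa_0$. Put $G_r=1-(1+A_r)^{-1}$, and let $\Pi_r$ be the orthogonal projection onto $r^{-H}I$. We first show that
\begin{equation}\label{eq:soft}
\|G_r-\Pi_r\|\le2\kappa(r).
\end{equation}
If $P$ is a unit vector orthogonal to $r^{-H}I$, then \eqref{eq:ell} gives $\|G_rP\|^2\le\langle A_rP,P\rangle\le\kappa(r)^2$. If $P$ is a unit vector in $r^{-H}I$, then \eqref{eq:ell} gives $P=\Phi_rQ$ with $\|Q\|\le2\kappa(r)$. As $\|(1+A_r)^{-1}\Phi_r\|\le\frac12$, we get $\|(1-G_r)P\|\le\kappa(r)$. These two bounds prove \eqref{eq:soft}.

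Next let primes denote derivatives in $t=-\log r$, and put $h=\log\det(1+A_r)$. From $A'=HA+AH$ we obtain
$$G'=(1-G)HG+GH(1-G),\qquad h'=2\tr(HG),\qquad h''=4\big\|(1-G)^{1/2}HG^{1/2}\big\|_{HS}^2,$$
where $\|\cdot\|_{HS}$ is the Hilbert--Schmidt norm. On the other hand, by \eqref{eq:det}, $h''/4$ is the variance of an index $k$ drawn with probability proportional to $a_kr^{-2k}$. The term of index $w$ is maximal at both $\dhi$ and $\delta_j$. Hence $a_kr^{-2k}\le\kappa(r)^{2|k-w|}a_wr^{-2w}$ for all $k$, and the variance is at most $C\kappa(r)^2$. It follows that $\|(1-G_r)HG_r\|\le C\kappa(r)$. Since $HG-GH=(1-G)HG-GH(1-G)$, we conclude that
\begin{equation}\label{eq:comm}
\|G_r'\|\le C\kappa(r),\qquad\|HG_r-G_rH\|\le C\kappa(r).
\end{equation}

The eigenvalues of $H$ are among $1,\dots,m$. So by \eqref{eq:comm}, $G_{r_*}$ is within $C\kappa_*$ of its block diagonal part with respect to the eigenspaces of $H$. By \eqref{eq:soft}, the spectrum of this part is within $C\kappa_*$ of $\{0,1\}$. Rounding the eigenvalues gives an orthogonal projection $\Pi^0$ that commutes with $H$ and satisfies $\|G_{r_*}-\Pi^0\|\le C\kappa_*$.

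Now $\kappa(r)=\kappa_*e^{|\log(r/r_*)|}$. Integrating the first bound in \eqref{eq:comm} and using \eqref{eq:soft}, we get $\|\Pi_r-\Pi^0\|\le C\kappa(r)$. Let $I^0$ be the range of $\Pi^0$. It is graded, it has dimension $p$, and $r^{-H}I^0=I^0$. The lemma follows from \eqref{eq:equiv}.
\end{proof}

\subsection{Controlling the distance of consistent jets to a translate of $I$}

So far we have information only on the zonotopes. The sets $\Gamma_i(0)$ may be much larger, and far from symmetric. The next lemma shows that they are thin in the directions transverse to $I$, throughout a large neighborhood of $P_j^-$. This is the purpose of Step 1.

\begin{lemma}\label{lem:slab}
If $Q\in\Gamma_{j-1}(0)$ and $|Q-P_j^-|_{\dhi}\le\frac1{8\sqrt D}$, then $Q-P_j^-\in I+C\Lambda\BB_{\dlo}$.
\end{lemma}

\begin{proof}
In this proof, $|\cdot|$, $\dist$ and $\BB$ refer to the norm $|\cdot|_{\xi_j,\delta_j}$. The convex set $\Xi=\Gamma_j(\xi_j)-P_j^-$ contains $Z_j^-$, by (Z1). By \eqref{eq:up} and \eqref{eq:I}, $Z_j\subset I+C\sqrt D\,\BB$. So \eqref{eq:spread2} gives, if $C_2$ is large enough,
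\begin{equation}\label{eq:thin}
\Xi\cap\Lambda\BB\ \subset\ I+\frac{CD^{3/2}}\eps\BB\ \subset\ I+\frac\Lambda{10}\BB.
\end{equation}

We claim that $\dist(u,I)<\Lambda$ for every $u\in\Xi$ with $|u|_{\dhi}\le\frac1{4\sqrt D}$. Suppose not. Shrinking $u$ toward $0\in\Xi$, we may assume that $\dist(u,I)=\Lambda$. Write $u=u_1+u_2$ with $u_1\in I$ and $|u_2|=\Lambda$. Then $|u_2|_{\dhi}\le C\Lambda\kappa_0\le\frac1{4\sqrt D}$, so $-u_1\in Z_N$ by \eqref{eq:I}. By \eqref{eq:down},
$$-u_1=2\zeta+e,\qquad\zeta\in Z_j^-,\qquad|e|\le C\lambda=C\eps\Lambda\le\Lambda/2,$$
the last inequality holding when $C_3$ is large. The point $(u+2\zeta)/3=(u_2-e)/3$ lies in $\Xi$ by convexity. Its norm is at most $\Lambda/2$, and its distance from $I$ is at least $\Lambda/6$. This contradicts \eqref{eq:thin} and proves the claim.

By (G1) there is $Q'\in\Gamma_j(\xi_j)$ with $|Q-Q'|\le C_0$. Then $|Q-Q'|_{\dhi}\le C\kappa_0$, so the claim applies to $u=Q'-P_j^-$. Since $\delta_j\le\dlo$, the lemma follows.
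\end{proof}

\subsection{A complement of small defect}

\begin{lemma}\label{lem:complement}
There is a projection $\Theta$ of $\PP(Y)$ onto $I^0$, of norm at most $CD$ in every $|\cdot|_r$, whose kernel $W^0$ is graded at $0$ and has defect $\lesssim\kappa_*$.
\end{lemma}

\begin{proof}
We first show that $I^0$ is nearly invariant under $M_v$ for $|v|\le1$. Let $P\in I^0$ with $|P|_{r_*}=1$. By Lemma~\ref{lem:window} there is $P'\in I$ with $|P-P'|_{r_*}\lesssim\kappa_*$. As $|P'|_{\dhi}\le2\kappa_*$, we have $P'\in Z_N$ by \eqref{eq:I}.

Use (G1) to move the atoms of $\mu_{j-3}$ into $\Gamma_{j-2}(0)$ by elements of $C_0\BB_{\dlo}$. Let $\tilde P$ and $\tilde Z$ be the mean and the zonotope of the resulting measure. By (Z3), \eqref{eq:down} and \eqref{eq:means},
$$Z_N\subset2\tilde Z+C\lambda\BB_{\dlo},\qquad|\tilde P-P_j^-|_{\dlo}\le C\lambda.$$
So there is $Q\in\tilde Z$ with $|P-2Q|_{r_*}\lesssim\kappa_*$. In particular $|Q|_{r_*}\le1$. By (Z1) and (G2),
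$$\tilde P\pm\frac c{Lr_*}M_vQ\in\Gamma_{j-1}(0).$$
The operator $r_*^{-1}M_v$ has norm at most $C$ in $|\cdot|_{r_*}$. Hence both of these polynomials are at distance $\lesssim\kappa_*$ from $P_j^-$ in $|\cdot|_{\dhi}$. Applying Lemma~\ref{lem:slab} to both and subtracting, we find that $\dist_{r_*}(r_*^{-1}M_vQ,I)\lesssim\kappa_*$. Replacing $2Q$ by $P$, and $I$ by $I^0$, gives $\dist_{r_*}(r_*^{-1}M_vP,I^0)\lesssim\kappa_*$.

We have $r^{-H}r^{-1}M_v=M_vr^{-H}$, and $I^0$ is graded. So the last estimate says that $\|(1-\Pi^0)M_v\Pi^0\|\lesssim\kappa_*$ in the Euclidean space $X$. Taking adjoints,
\begin{equation}\label{eq:adj}
\|\Pi^0\partial_v(1-\Pi^0)\|\lesssim\kappa_*.
\end{equation}

By the Kadets--Snobar theorem there is a projection $\pi:Y\to Y_0$ of norm at most $\sqrt q$. Let it act on the coefficients of polynomials, so that it commutes with derivatives and dilations. Put $\Theta=\Pi^0\pi$. This is a projection onto $I^0$ that commutes with dilations. By \eqref{eq:equiv}, its norm is at most $C\sqrt{Dq}\le CD$. If $\Theta P=0$, then \eqref{eq:adj} gives
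$$\dist_1(\partial_vP,W^0)\le|\Theta\partial_vP|_1=|\Pi^0\partial_v(1-\Pi^0)\pi P|_1\lesssim\kappa_*|P|_1.\qedhere$$
\end{proof}

\subsection{The chosen subspaces stay transverse over many scales}

The subspace $W^0$ was built from the end of the branch, which is not known when Step 2 is carried out. However, Step 2 minimizes the defect, so the mere existence of $W^0$ constrains its choice.

\begin{lemma}\label{lem:safe}
Let $i\le j-3$ and $\kappa(\delta_i)\le\kappa_0$. Then $(0,r)$ is safe for the node of generation $i$ whenever
\begin{equation}\label{eq:range}
\max\big(\dlo/\kappa_0,\ \delta_i(\kappa_*/\kappa_0)^{1/m}\big)\le r\le\delta_i/2.
\end{equation}
\end{lemma}

\begin{proof}
Write $\delta=\delta_i$ and $\BB=\BB(\xi_i,\delta)$. Let $V^0$ be the translate of $W^0$ to $\xi_i$. It has codimension $p$.

\emph{The subspace $V^0$ is admissible.} Let $P\in\BB$. Both $\Theta P$ and $P-\Theta P$ lie in $CD\BB$. By Lemmas~\ref{lem:translate} and \ref{lem:complement}, $P-\Theta P$ is at distance $\lesssim\kappa_0$ from $V^0$ in $|\cdot|_\delta$. The nearest point of $V^0$ then lies in $CD\BB$, and hence in $R\BB$ if $C_1$ is large enough.

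By Lemma~\ref{lem:window}, $\Theta P$ is at distance $\lesssim\kappa_0$ from some $u\in I$ with $|u|_\delta\lesssim1$. Then $|u|_{\dhi}\lesssim\kappa_0$. By \eqref{eq:I}, $u\in tZ_N$ for some $t\lesssim\kappa_0$, and by \eqref{eq:down}, $u\in2tZ_i+Ct\lambda\BB$. By the choice of $\kappa_0$ we have $2t\le\eta$, and the three errors add up to an element of $\frac14\BB$. This is \eqref{eq:adm}.

\emph{The chosen subspace $V=V_i$ is transverse to $I$ at scale $\delta$.} Since $V^0$ is admissible, $V$ has codimension at least $p$. By \eqref{eq:up} and \eqref{eq:I},
$$Z_i\subset I+C(1+\sqrt D\,\kappa_0)\BB\subset I+C\BB.$$
If $C_3$ is large, then $\eta Z_i\subset I+\frac14\BB$. Now \eqref{eq:adm} and \eqref{eq:absorb} give $\BB\subset I+(V\cap2R\BB)$. As $\dim I=p$, the codimension of $V$ is exactly $p$, and $\PP=I\oplus V$. The projection onto $V$ along $I$ has norm at most $2R$. Thus $V$ is $CR$-transverse to $I$ in $|\cdot|_\delta$. Moreover $V^0$ was a competitor in the minimization of Step 2, so $V$ has defect $\lesssim\kappa_*$.

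\emph{It remains transverse at scale $r$.} Let $W$ be the translate of $V$ to $0$. By Lemmas~\ref{lem:translate}, \ref{lem:window} and \ref{lem:perturb}, $W$ is $CR$-transverse to $I^0$ in $|\cdot|_\delta$. Both subspaces are graded at $0$, so the same is true in $|\cdot|_r$ for every $r$. If $r$ satisfies \eqref{eq:range}, then $\kappa(r)\le\kappa_0$ and $\kappa_*(\delta/r)^m\le\kappa_0$. The same three lemmas, now used at scale $r$, show that $V$ is $CR$-transverse to $I$ in $|\cdot|_r$.

\emph{Conclusion.} Let $P'$ belong to the set \eqref{eq:slice} with $y=0$. Choose $Q\in\Gamma_{i+2}(0)\subset\Gamma_{j-1}(0)$ with $|P'-Q|_r\le C_0$. By \eqref{eq:means}, $|Q-P_j^-|_\delta\le C\lambda$, and so $|Q-P_j^-|_{\dhi}\le C\lambda\kappa_0$. Lemma~\ref{lem:slab} applies and gives
$$\dist_r(P'-P_j^-,I)\le C_0+C\Lambda\kappa_0\le C_0+1.$$
The difference of any two points of \eqref{eq:slice} therefore lies within $2C_0+2$ of $I$. It also lies in $V$. By transversality its $|\cdot|_r$ norm is at most $CR$, which is at most $\lambda$ if $C_2$ is large compared with $C_1$.
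\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:depth}]
Put $\ell=\log_2(\dhi/\dlo)$. Then $\kappa_*=2^{-\ell/2}$, and $\ell\ge4b+4m$ by \eqref{eq:long}. Consider an index $i$ with $i_0+b\le i\le j-b-6$. The radii at least halve at each step, so $\delta_i\le\kappa_0\dhi$ and $\delta_{i+1}\ge4\dlo/\kappa_0$. By Lemma~\ref{lem:safe} and \eqref{eq:drop},
$$\delta_{i+1}\le2\max\big(\delta_{\min},\ \dlo/\kappa_0,\ \delta_i(\kappa_*/\kappa_0)^{1/m}\big).$$
The node of generation $i+1$ has a child, so $\delta_{i+1}>2\delta_{\min}$. Hence the maximum is attained by the third term, and
$$\log_2\frac{\delta_i}{\delta_{i+1}}\ge\frac{\ell/2-b}m-1\ge\frac\ell{4m}.$$
By \eqref{eq:long} there are more than $4m$ such indices. But all the radii involved lie in $[\dlo,\dhi]$, so the left hand sides sum to at most $\ell$. This is a contradiction.
\end{proof}

\section{The output map}\label{sec:output}

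\subsection{Bounds on the derivatives}

\begin{lemma}\label{lem:glue}
There are constants $B_0,\dots,B_m\geq 1$, depending only on $m$, with the following property. For each node, of generation $i$, center $\xi$ and radius $\delta$, there is a $C^m$ map $F:\R^d\to Y$ such that $F(x)\in K(x)$ for $x\in E\cap U(\xi,\delta)$ and, on $U(\xi,\delta)$,
$$\|\nabla^a(F-P^-)\|\le B_a\lambda d^{2a}\delta^{m-a}\quad(a<m),\qquad\|\nabla^mF\|\le B_m(N-i)\lambda d^{2m}.$$
\end{lemma}

\begin{proof}
We argue from the leaves upward. By Proposition~\ref{prop:depth}, a node without children has $\delta\le2\delta_{\min}$, so its ball contains at most one point $x\in E$. If there is such a point, let $F$ be a polynomial in $\Gamma_{i+1}(x)$ with $|F-P^-|_{\xi,\delta}\le C_0$, as provided by (G1). Otherwise let $F=P^-$. The assertions hold in both cases if the $B_a$ are large.

For any other node, let $F_j$ be the maps attached to its children and let $\alpha_j$ be the weights from Step 3. Put $F=\sum_j\alpha_jF_j$. Fix $z\in U(\xi,\delta)$. Only active indices contribute near $z$, and for these $z\in U(\xi_j,\delta_j)$. If $z\in E$, then $F(z)$ is a convex combination of points of $K(z)$, and so belongs to $K(z)$.

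Fix an active index $j_0$. Near $z$ we have $F-P_{j_0}^-=\sum_j\alpha_j(F_j-P_{j_0}^-)$. The Leibniz rule gives, for $a\le m$,
$$\nabla^aF(z)=\sum_j\alpha_j(z)\nabla^aF_j(z)+e_a,$$
where $e_a$ collects the terms in which a weight is differentiated. For $a'<m$ and active $j$, the inductive hypothesis and Lemma~\ref{lem:neighbors} give
$$\|\nabla^{a'}(F_j-P_{j_0}^-)(z)\|\le CB_{a'}\lambda d^{2a'}\rho(z)^{m-a'}.$$
With Lemma~\ref{lem:weights}, this yields
$$\|e_a\|\le C\lambda d^{2a}\rho(z)^{m-a}\sum_{a'<a}B_{a'}.$$

For $a=m$, the main term is a convex combination of tensors of norm at most $B_m(N-i-1)\lambda d^{2m}$. So the bound holds if $B_m\ge C\sum_{a'<m}B_{a'}$. For $a<m$, we use $\delta_j\le\delta/2$ and the bound $|P_j^--P^-|_{\xi,\delta}\le C\lambda$, which follows from \eqref{eq:spread1} and \eqref{eq:child1}. We obtain
$$\|\nabla^a(F-P^-)(z)\|\le\Big(\frac{B_a}2+C+C\sum_{a'<a}B_{a'}\Big)\lambda d^{2a}\delta^{m-a}.$$
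Choosing $B_0,B_1,\dots,B_m$ successively large closes the induction.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:core}]
Choose $r_0\ge1$ with $E\subset U(0,r_0)$. Apply Lemma~\ref{lem:weights} to $U(0,2r_0)$ with $\rho=1$, and grow a tree from a root at each $\xi_j$. The polynomial of this root lies in $\Gamma_0(\xi_j)\subset\BB(\xi_j,1)$. So the map $F_j$ given by Lemma~\ref{lem:glue} satisfies $\|\nabla^aF_j\|\le CN\lambda d^{2a}$ on $U(\xi_j,1)$ for all $a\le m$.

Let $\chi$ be a fixed smooth function of $|z|^2/r_0^2$, equal to $1$ on $U(0,r_0)$ and supported in $U(0,2r_0)$. Put $F=\chi\sum_j\alpha_jF_j$. Then $F(x)\in K(x)$ for all $x\in E$, and by \eqref{eq:param},
$$\|F\|\le CN\lambda d^{2m}\le Cd^{2m}D^{5/2}\log(2D).$$
Finally, $k_0=(D+2)^{N+2}\le\exp(CD\log^2(2D))$.
\end{proof}

This completes the proof of Theorem~\ref{thm:main}.

\begin{proof}[Proof of Corollary~\ref{cor:range}]
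We may assume that $E$ is nonempty. Apply Theorem~\ref{thm:main}(a) on all of $\R^d$, with $\sigma=0$, with $K(x)=\{f(x)\}$ for $x\in E$, and with $K(x)=\Omega$ otherwise.
\end{proof}

\subsection{The output manifold and its reach}

We use two known facts. The first is Federer's criterion \cite[Theorem 4.18]{Fed}. A compact $C^2$ submanifold has reach at least $\tau$ if and only if $\dist(y,\mathrm{Tan}(x))\le|y-x|^2/(2\tau)$ for all of its points $x$ and $y$, where $\mathrm{Tan}(x)$ is the affine tangent space. The second is \cite[Lemma A.2]{FILN}. Within distance $\tau/8$ of any of its points $p$, such a submanifold is a graph over $\mathrm{Tan}(p)$ of a function whose first and second derivatives are bounded by $2$ and $C/\tau$.

\begin{proof}[Proof of Corollary~\ref{cor:manifold}]
Let $p$ run over a maximal $r$-separated subset of $\MM$. Let $\pi_p$ be the orthogonal projection onto $\mathrm{Tan}(p)$, and let $\phi_p$ be the graph parametrization of $\MM$ near $p$. Multiply $G^S\circ\phi_p$ by a cutoff that equals $1$ within distance $2r$ of $p$ and vanishes beyond $3r$. The product has derivatives of order $a\le2$ bounded by $Cr^{2-a}/\tau$.

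After rescaling the domain and the target, apply Theorem~\ref{thm:main}(b) to the sets $K(x)-x$, attached to the points $\pi_px$ with $x\in E$ and $|x-p|\le2r$. We obtain maps $F_p:\mathrm{Tan}(p)\to\R^n$ with
$$\|\nabla^aF_p\|\le C(d)(s+1)^3r^{2-a}/\tau,\qquad\dist(x+F_p(\pi_px),K(x))\le C(d)\sigma(x)$$
for all these $x$.

Let $\chi_p:\R^n\to[0,1]$ be a radial cutoff that equals $1$ within distance $r$ of $p$ and vanishes beyond $2r$. Order the points $p$, and put $\alpha_p=\chi_p\prod_{p'<p}(1-\chi_{p'})$. These functions sum to $1$ on $\MM$. By the graph description and a packing bound in $\R^d$, at most $C(d)$ of the supports of the $\chi_p$ contain any one point. Hence $G=\sum_p\alpha_p\,(F_p\circ\pi_p)$ satisfies $\|\nabla^aG\|\le Ar^{2-a}/\tau$ for $a\le2$, where $A=C(d)(s+1)^3\ge1$. By convexity, $\dist(x+G(x),K(x))\le C(d)\sigma(x)$ on $E$.

Since $\|\nabla G\|\le\frac12$, the map $\Psi(z)=z+G(z)$ is a $C^2$ diffeomorphism of $\R^n$, and $|\Psi(y)-\Psi(x)|\ge|y-x|/2$. Put $\MM_o=\Psi(\MM)$. Its Hausdorff distance to $\MM$ is at most $Ar^2/\tau$. For $x,y\in\MM$, Taylor's theorem and Federer's criterion give
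$$\dist\big(\Psi(y),\mathrm{Tan}(\Psi(x))\big)\le\Big(A+\frac32\Big)\frac{|y-x|^2}{2\tau}\le\frac{10A}{2\tau}|\Psi(y)-\Psi(x)|^2.$$
So the reach of $\MM_o$ is at least $\tau/(10A)$.
\end{proof}

\section{Concluding remarks}

We have shown that the least $C^m$ norm of a map through a family of convex sets is determined by subfamilies of bounded size, up to a factor polynomial in the dimensions. When the sets themselves have bounded dimension, neither this factor nor the size of the subfamilies depends on the space that contains them.

Some questions remain. In part (b), the dependence on $d$ is inherited from Theorem~\ref{thm:depth}. We do not know whether $C^\#$ can be polynomial in $d$ and $s$ and, at the same time, independent of $Y$. Our exponents are unlikely to be optimal. Finally, we have proved the existence of the output map and have not analyzed the cost of computing it. An algorithm with the efficiency of \cite{FK} and the constants obtained here would be of interest.

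\end{document}
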